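\documentclass[aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{prob}{Problem}
\newtheorem*{theorem-non}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RC}{\mathcal{R}_{\mathrm{C}}}
\newcommand{\RR}{\mathcal{R}_{\mathrm{RQ}}}
\newcommand{\RQ}{\mathcal{R}_{\mathrm{Q}}}

\begin{document}

\title{Quadratic Separations of Classical and Quantum Learning Protocols\\ from Minimax No-Free-Lunch Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
No-free-lunch (NFL) theorems compare learning protocols without assuming any structure in the target. We prove such theorems for predicting a fixed observable $O$ after an unknown unitary $U$ on $d=2^n$ dimensions. We count single uses of $U$, allow adaptive strategies, and take the worst case over $U$ and over an input distribution that is known to the learner. Centre $O$ at a median eigenvalue, and let $M_p(N)$ be the $p$-th power mean of its $N$ largest eigenvalue magnitudes. For every observable and every number of queries $N\le cd$, where $c$ is a universal constant, the optimal mean squared error is $\Theta(M_4(N)^2)$ for classical protocols. It is still $\Theta(M_4(N)^2)$ for arbitrary quantum protocols with forward access to $U$, and it is $\Theta(M_2(N)^2)$ with access to $U^\dagger$. In this range, entanglement and quantum memory alone gain only a constant factor. The inverse saves at most quadratically many queries, and it does so for rank-one observables. For Pauli observables and $d\le N\le cd^2$ the separation moves: a classical protocol that records the measured eigenvalue has optimal error $\Theta(\sqrt{d/N})$, and both quantum protocols have optimal error $\Theta(d/N)$. All results concern queries rather than running time.
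\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A basic question in machine learning is how fast the prediction error falls as data accumulate. For many classical models the answer is known up to constant factors \cite{SSBD,Tsybakov}. When the data come from a quantum experiment, the answer may also depend on how the learner is connected to the experiment. It may read out each run at once, keep the outputs in a quantum memory, or even run the experiment backwards.

Quantum machine learning (QML) has shown that these differences can be large. Quantum memory gives exponential savings on some tasks \cite{HKP21,CCHL}, and so does time reversal \cite{FK18,CSM}. Those tasks were chosen to exhibit a gap. They do not tell us what each resource is worth in ordinary regression, where the observable is prescribed and nothing is promised about the dynamics.

No-free-lunch (NFL) theorems address this structure-free setting \cite{Wolpert,Poland,Sharma}. Wang \emph{et al.}\ \cite{Wang24} proposed to use them to compare three ways of learning the function $\bra{\psi}U^\dagger OU\ket{\psi}$. Classical learning protocols (CLC-LPs) see measurement results. Restricted quantum learning protocols (ReQu-LPs) process the outputs of $U$ coherently. Quantum learning protocols (Qu-LPs) may use $U^\dagger$. They argued that quadratic gaps separate these protocols, in a model with exact labels and Haar-random test states.

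That model cannot settle the question. On Haar-random states, a constant prediction already has mean squared error at most $\|O\|^2/(d+1)$, where $d=2^n$. Moreover, an exact label costs infinitely many runs, and counting such labels need not reveal a quadratic gap. For $O=\ket{0}\!\bra{0}$, for example, $4d-4$ generic exact labels already determine the target \cite{CEHV}.

Here we charge for every use of $U$, and we take the worst case over $U$ and over a known input distribution. The resulting learning curves are determined by the spectrum of $O$. Shift $O$ so that zero is a median eigenvalue, order the eigenvalues as $|o_1|\ge|o_2|\ge\cdots\ge|o_d|$, put $o_k=0$ for $k>d$, and define
\begin{equation}\label{eq:M}
M_p(N)=\Big(\frac1N\sum_{k=1}^N|o_k|^p\Big)^{1/p}.
\end{equation}
Table~\ref{tab:main} lists the optimal errors after $N$ queries.

\begin{table}[h]
\caption{\textbf{Minimax mean squared error after $N$ queries.} Each entry is both an upper and a lower bound, up to universal constant factors, and $c>0$ is a universal constant. The input distribution is the worst possible one and is known to the learner. A classical protocol records one eigenvalue of $O$ per query.}
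\label{tab:main}
\begin{tabular}{llccc}
\toprule
Observable & Range & Classical & Restricted quantum & Quantum\\
\midrule
Arbitrary & $N\le cd$ & $M_4(N)^2$ & $M_4(N)^2$ & $M_2(N)^2$\\
Rank-$r$ projector & $r\le N\le cd$ & $\sqrt{r/N}$ & $\sqrt{r/N}$ & $r/N$\\
Pauli, inputs span $D\le d$ dimensions\quad & $D\le N\le cD^2$ & $\sqrt{D/N}$ & $D/N$ & $D/N$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textit{Separation between CLC-LPs and ReQu-LPs.}
For $N\le cd$ there is none, whatever the observable. Ridge regression on single-shot labels comes within a constant factor of every forward protocol, including those with unlimited entanglement, memory and coherent feedback. The scale $N\approx d$ in this statement is sharp. For Pauli observables and $d\le N\le cd^2$, quantum memory squares the error.

\noindent\textit{Separation between ReQu-LPs and Qu-LPs.}
For $N\le cd$, the inverse replaces the fourth power mean of the spectrum by the second. For a rank-$r$ projector, root mean squared error $\varepsilon$ costs $\Theta(r/\varepsilon^4)$ forward queries but only $\Theta(r/\varepsilon^2)$ inverse queries, provided $\varepsilon$ is small and $r/\varepsilon^4\ll d$.

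Our contributions are of two kinds.
\begin{itemize}
\item \textbf{NFL theorems.} Theorems~\ref{thm:C}, \ref{thm:RQ} and \ref{thm:Q} determine the three learning curves for every observable when $N\le cd$. Theorem~\ref{thm:Q} continues to larger $N$, until the error reaches order $\|O\|^2/d$. Theorem~\ref{thm:P} treats Pauli observables once $N$ exceeds the dimension of the data.
\item \textbf{Methods.} The forward lower bound rests on an operator inequality for polynomials in a Haar unitary. It remains useful for a number of queries proportional to $d$, well past the birthday scale $\sqrt d$. The classical upper bound uses a ridge penalty that depends on the observed label, which gives the fourth power mean with no logarithmic loss.
\end{itemize}

Section~\ref{sec:prelim} fixes conventions and reviews related work. Section~\ref{sec:setup} defines the problem and the protocols. Section~\ref{sec:nfl} states the theorems, Section~\ref{sec:ex} evaluates them on examples, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

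\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum computing}

An $n$-qubit pure state is a unit vector $\ket\psi\in\mathbb C^d$, and $\psi=\ket\psi\!\bra\psi$ is its projector. An observable is a Hermitian matrix $O=\sum_k o_k\ket k\!\bra k$. Measuring it on $\ket\psi$ returns $o_k$, where $k$ is drawn with probability $|\braket{k|\psi}|^2$.

Adding a multiple of the identity to $O$ does not change the learning problem. We therefore always assume that $O\neq0$, that at least $d/2$ eigenvalues are nonnegative, and that at least $d/2$ are nonpositive. With the ordering used in Eqn.~(\ref{eq:M}),
\[
|o_{N+1}|\le M_2(N)\le M_4(N)\le\|O\|.
\]
By a Pauli observable we mean any $O$ with $O^2=\mathbb I$ and $\Tr O=0$.

\subsection{Related work}

\subsubsection{Quantum NFL theorems and prediction of dynamics}

Quantum NFL theorems began with Refs.~\cite{Poland,Sharma}, and Ref.~\cite{Transition} added a finite measurement budget. These works and Ref.~\cite{Wang24} use Haar-random test states. Huang, Chen and Preskill \cite{HCP} learn arbitrary processes under locally flat input distributions. For arbitrary distributions, Cheng, Hsieh and Yeh \cite{CHY} showed that learning a two-outcome measurement has sample complexity linear in $d$ at fixed accuracy. They did not compare access models.

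Shadow estimation of unitaries \cite{LYZZ,He} is a harder task, because the input and the observable are revealed only after the queries. For Pauli observables and error $\varepsilon\ge d^{-1/2}$, those papers use $\mathcal O(d^{3/2}/\varepsilon)$ queries. Their lower bounds concern a learner that must handle many observables, so they do not directly apply to a fixed $O$.

\subsubsection{Separation between classical and quantum learning models}

For classical inputs and average prediction error, Huang, Kueng and Preskill \cite{HKP21} proved that the quantum advantage is at most polynomial. Inverse access is known to be necessary for amplitude amplification \cite{TW} and for the query advantage in PAC learning from a state-preparation unitary \cite{IYM}. Simulating one inverse query costs $\Omega(d^2)$ forward queries \cite{CYZ}. For rank-one $O$, our upper bound for Qu-LPs already follows from classical shadows \cite{HKP20}.

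Several of our tools are borrowed. Lemma~\ref{lem:pgm} combines the mean-square version \cite{MLMW} of the Barnum--Knill bound \cite{BK} with the minimax theorem. Pretty good measurements and minimax arguments are used in this way in recent work on shadow tomography \cite{JHL,GPSTW}, and we claim no novelty for that lemma. We also use kernel ridge regression \cite{CDV}, Assouad's method and the van Trees method \cite{Tsybakov}, the quantum adversary method \cite{Ambainis}, dimension counting for query algorithms \cite{FGGS,He}, and one-sided likelihood bounds \cite{CCHL}.

\section{Problem setup for quantum dynamics learning}\label{sec:setup}

The observable $O$ is known and the unitary $U\in\mathbb U(d)$ is not. The target function is $f_U(\psi)=\bra\psi U^\dagger OU\ket\psi$. After $N$ queries, a protocol outputs a classical description of a real function $h$ on pure states.

\subsection{Risk function and No-Free-Lunch theorem}

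For a probability distribution $\mu$ on pure states, the risk of $h$ is
\[
R_{U,\mu}(h)=\E_{\psi\sim\mu}\big(f_U(\psi)-h(\psi)\big)^2 .
\]

\begin{prob}\label{prob}
For a class $\mathrm X$ of protocols, determine the minimax risk
\[
\mathcal R_{\mathrm X}(N,D)=\sup_\mu\ \inf_{\mathcal A}\ \sup_{U\in\mathbb U(d)}\ \E\,R_{U,\mu}(h).
\]
Here $\mu$ ranges over distributions supported in a subspace of dimension at most $D\le d$, $\mathcal A$ ranges over $N$-query protocols in $\mathrm X$, and the expectation is over the output of $\mathcal A$. We write $\mathcal R_{\mathrm X}(N)=\mathcal R_{\mathrm X}(N,d)$.
\end{prob}

\noindent\textbf{Remark.} The protocol may depend on $\mu$ and may use classical randomness. Our lower bounds therefore also hold when $\mu$ is unknown. Our upper bounds do use knowledge of $\mu$.

\subsection{Classical learning protocols}

In each round, a CLC-LP prepares an $n$-qubit pure state, applies $U$, measures $O$ once, and records the eigenvalue. The state may depend on all earlier results. We write $\RC$ for the minimax risk of this class.

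\smallskip
\noindent\textbf{Remark.} The classical protocols of Ref.~\cite{Wang24} resolve individual eigenvectors of $O$. This variant, and indeed any measurement of single outputs, is covered by Theorem~\ref{thm:RQ} and by Theorem~\ref{thm:P}(c).

\subsection{Restricted quantum learning protocols}

A ReQu-LP is a quantum circuit with any finite number of ancillas. It alternates unitaries that do not depend on $U$ with $N$ calls to controlled-$U$. It ends with a measurement whose finitely many outcomes are hypotheses. Intermediate measurements can be deferred, so this class contains all adaptive forward strategies, including variational training on stored outputs. We write $\RR$ for its minimax risk.

\subsection{Quantum learning protocols with access to $U^\dagger$}

A Qu-LP is defined in the same way, except that each call may be to controlled-$U$ or to controlled-$U^\dagger$. We write $\RQ$ for its minimax risk. By inclusion, $\RQ\le\RR\le\RC$.

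\section{NFL theorems for quantum dynamics learning}\label{sec:nfl}

From now on $c=1/41600$. We have not tried to optimize constants.

\subsection{Two central lemmas}

With an inverse, it is trivial to make a query return a prescribed state. The first lemma says that forward queries do hardly better than guessing, until their number approaches the dimension.

\begin{lemma}\label{lem:hit}
Let $W$ be Haar random in $\mathbb U(m)$ and let $\ket g\in\mathbb C^m$ be a fixed unit vector. Consider a circuit on $(\mathbb C^m\otimes\mathcal K)\oplus\mathcal K'$ that starts in a fixed state and alternates fixed unitaries with $N\le m$ queries $(W\otimes\mathbb I)\oplus\mathbb I$. Let $q_t$ be the squared norm of the component in $\ket g\otimes\mathcal K$ just after query $t$, averaged over $W$. Then
\[
\sum_{t=1}^Nq_t\le\frac{N}{m-N+1}.
\]
\end{lemma}

For comparison, the inversion bound of Ref.~\cite{CYZ} gives $q_t\le t/m$, and path recording \cite{MH} has an error of order $N^2/m$. Neither would take our argument beyond $N\approx\sqrt d$.

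The second lemma says that the learner may design a different measurement for each test state, at the price of a factor of two.

\begin{lemma}\label{lem:pgm}
Let $\rho_U$ be a finite-dimensional state that depends continuously on $U$. Suppose that for each $\psi$ in the support of $\mu$ there is a Hermitian $B_\psi$ with $\Tr[\rho_U(B_\psi-f_U(\psi))^2]\le\delta$ for all $U$. Then for every $\eta>0$, a single measurement of $\rho_U$ returns a unitary $V$ with $\E R_{U,\mu}(f_V)\le2\delta+\eta$ for all $U$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{NFL theorem for classical learning protocols}

\begin{theorem}[NFL for CLC-LPs]\label{thm:C}
For every observable $O$ and every $N\ge1$,
\[
\RC(N)\le3M_4(N)^2 .
\]
This bound is attained with independent training states drawn from $\mu$. If $N\le d/1600$, then also $\RC(N)\ge M_4(N)^2/300$.
\end{theorem}

The proof is in Appendix~\ref{app:C}. The protocol is ridge regression with the kernel $|\braket{\psi|\phi}|^2$, in which an example with label $y$ is regularized in proportion to $y^2$. Every example then obeys the same variance bound, and the squared bias is controlled by $\sum_k o_k^4$.

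\subsection{NFL theorem for restricted quantum learning protocols}

\begin{theorem}[NFL for ReQu-LPs]\label{thm:RQ}
For every observable $O$ and every $1\le N\le d/1600$,
\[
\tfrac1{300}M_4(N)^2\le\RR(N)\le3M_4(N)^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:RQ}. To see the idea, take $O=\ket1\!\bra1$ and
\[
U^\dagger\ket1\ \propto\ \ket a+\ket{\tilde g}+L^{-1/2}\sum_{j=1}^Ls_j\ket{b_j}.
\]
The vectors $\ket a$ and $\ket{b_j}$ are known, the signs $s_j$ are unknown, and $\ket{\tilde g}$ is a random vector in the rest of the space. The test state $(\ket a+\ket{b_j})/\sqrt2$ converts the relative phase $s_j$ into a change of order $L^{-1/2}$ in the target function.

Flipping $s_j$ amounts to a small rotation between $\ket{b_j}$ and $\ket{\tilde g}$. By Lemma~\ref{lem:hit}, a forward learner almost never feeds $\ket{\tilde g}$ into $U$, so it senses this rotation only at second order. It then needs about $L$ queries for each sign, and $L^2$ in total.

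\subsection{NFL theorem for quantum learning protocols}

\begin{theorem}[NFL for Qu-LPs]\label{thm:Q}
For every observable $O$ and every $N\ge1$,
\[
\RQ(N)\le2M_2(N)^2 .
\]
If $\|O\|^2\le cd\,M_2(N)^2$, which holds in particular whenever $N\le cd$, then also $\RQ(N)\ge cM_2(N)^2$.
\end{theorem}

The proof is in Appendix~\ref{app:Q}. The upper bound only applies $U^\dagger$ to eigenvectors of $O$ and measures the outputs jointly. It needs neither forward queries nor adaptivity. The lower bound remains true if queries to the transpose and the complex conjugate of $U$ are also allowed.

\subsection{Separation in various learning protocols}

\noindent\textbf{Separation between ReQu-LPs and Qu-LPs.}
For $N\le cd$, the ratio $\RR(N)/\RQ(N)$ is of order $(M_4(N)/M_2(N))^2$. The inverse thus helps exactly when the leading $N$ eigenvalues are uneven.

The saving is never more than quadratic in this range. The first $N$ fourth powers sum to at most $N^2M_2(N)^4$, and each later one is at most $M_2(N)^4$. Hence $M_4(N^2)^4\le2M_2(N)^4$, and for every observable
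\[
\RC(N^2)\le\frac{3\sqrt2}{c}\,\RQ(N)\qquad(N\le cd).
\]

\noindent\textbf{Separation between CLC-LPs and ReQu-LPs.}
Quantum memory can help once the number of queries exceeds the dimension spanned by the data.

\begin{theorem}[Beyond the data dimension]\label{thm:P}
\begin{enumerate}
\item[(a)] For all $O$, $D$ and $N$, we have $\RR(N,D)\le2D\|O\|^2/N$.
\item[(b)] If $O$ is a Pauli observable and $D\le N\le cD^2$, then
\[
\tfrac1{28}\sqrt{D/N}\le\RC(N,D)\le\tfrac12\sqrt{D/N},\qquad
cD/N\le\RQ(N,D)\le\RR(N,D)\le2D/N .
\]
\item[(c)] If in addition $N\le\sqrt d$, the classical lower bound in (b) holds, up to a factor $e^{-2}$, even when each output is measured separately with an arbitrary, adaptively chosen measurement with finitely many outcomes.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:P}. A Pauli observable has $M_4(N)^2=\sqrt{d/N}$ for $N\ge d$. Taking $D=d$ therefore shows that the range of Theorem~\ref{thm:RQ} is optimal up to a constant factor.

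\section{Examples}\label{sec:ex}

The rates have closed forms, so we evaluate them directly and report no simulations. Throughout this section $N\le cd$.

\smallskip
\noindent\textbf{Projectors.} A projector of rank $r\le N$ has $M_4(N)^2=\sqrt{r/N}$ and $M_2(N)^2=r/N$. For the rank-one observable simulated in Ref.~\cite{Wang24}, the risk decays as $N^{-1/2}$ without the inverse and as $N^{-1}$ with it. This is the full quadratic gap.

\smallskip
\noindent\textbf{Power-law spectra.} Let $|o_k|=k^{-a}$ for $k\le d/2$, with the other eigenvalues zero. The constants below depend on $a$. For $0<a<1/4$, all three protocols have risk of order $N^{-2a}$. For $a>1/4$, the forward protocols stall at $N^{-1/2}$. Qu-LPs achieve $N^{-2a}$ for $1/4<a<1/2$, and $N^{-1}$ for $a>1/2$.

\smallskip
\noindent\textbf{Pauli observables.} Here $M_2(N)=M_4(N)=1$. All three protocols have constant minimax risk on unrestricted inputs, and the separation appears only in the range of Theorem~\ref{thm:P}.

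\section{Conclusion}\label{sec:concl}

When queries are counted and the input distribution is the worst possible one, each of the two steps from CLC-LPs to Qu-LPs can square the error. Below $cd$ queries only the inverse matters, and its value for any observable is the squared ratio of two power means of the spectrum. For Pauli observables and between $d$ and $cd^2$ queries, forward quantum access already gives the whole gain.

Three questions remain open here. We have not determined the forward risk of a general observable for $N\gg d$. Our upper bounds assume that $\mu$ is known. Finally, the joint measurement in Lemma~\ref{lem:pgm} comes from a minimax argument, and we give no efficient circuit for it.

\appendix
\bigskip
\noindent\textit{\textbf{Roadmap:}} Appendix~\ref{app:not} fixes notation and Appendix~\ref{app:haar} collects two facts on Haar integration. Appendix~\ref{app:lemmas} proves the two central lemmas and a third one used in the lower bounds. Appendices~\ref{app:C}--\ref{app:P} prove Theorems~\ref{thm:C}--\ref{thm:P}.

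\section{Notation}\label{app:not}

We write $[N]=\{1,\dots,N\}$, and $\mathrm i$ is the imaginary unit. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\re\Tr(X^\dagger Y)$. We abbreviate $M_p=M_p(N)$ and often omit kets on named vectors. Each lower bound averages the risk over an ensemble of unitaries, so the protocol's classical random seed may be fixed.

\section{Haar integration}\label{app:haar}

Let $p$ be a polynomial in the entries of an $m\times m$ matrix, with no conjugated entries. Let $\|p\|_H^2$ be the mean of $|p|^2$ over Haar unitaries. Let $\|p\|_G^2$ be its mean over matrices with independent standard complex Gaussian entries.

\begin{prop}[Faraut and Kor\'anyi \cite{FK90}]\label{prop:FK}
The homogeneous polynomials of degree $t$ split into subspaces indexed by the partitions $\lambda$ of $t$ with at most $m$ rows. These subspaces are orthogonal for both norms, and on each of them $\|p\|_G^2=\|p\|_H^2\prod_{(i,j)\in\lambda}(m+j-i)$. In particular, $\|p\|_H^2\ge(m+t)^{-t}\|p\|_G^2$ for every homogeneous $p$ of degree $t$.
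\end{prop}

The next bound is standard, and we include a proof to fix the constant.

\begin{prop}\label{prop:subg}
If $Z$ is Haar random in $\mathbb U(\ell)$, then $\E e^{\langle X,Z\rangle}\le e^{\|X\|_F^2/(2\ell)}$ for every matrix $X$.
\end{prop}

\begin{proof}
An $\ell\times\ell$ standard complex Gaussian matrix has polar form $G=Z|G|$, with $Z$ Haar and independent of $|G|$. By unitary invariance, $\E|G|=\alpha\mathbb I$ for some $\alpha>0$. We have $\E\Tr|G|^2=\ell^2$ and $\E\Tr|G|^4=2\ell^3$. H\"older's inequality gives $\ell^6\le(\alpha\ell)^2\cdot2\ell^3$, so $\alpha^2\ge\ell/2$. Since $\E[G\mid Z]=\alpha Z$, Jensen's inequality gives $\E e^{\langle X,Z\rangle}\le\E e^{\langle X,G\rangle/\alpha}=e^{\|X\|_F^2/(4\alpha^2)}$.
\end{proof}

\section{Proofs of the lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
Choose a basis whose first vector is $g$. Let $\mathcal P_t$ be the space of polynomials of degree at most $t$ in the entries $W_{kl}$, with no conjugated entries. Such a polynomial is determined by its values on $\mathbb U(m)$. Give $\mathcal P_t$ the inner product $(p,p')=\E_W[\bar p\,p']$, and extend it to vectors of polynomials by summing over components. With $\partial_{kl}=\partial/\partial W_{kl}$, define
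\[
R_{ab}=\sum_kW_{ka}\partial_{kb},\qquad K=\sum_jW_{1j}\partial_{1j}.
\]
The operators $R_{ab}$ generate right translations, so $R_{ab}^*=R_{ba}$ by invariance of the Haar measure. The operator $K$ counts the degree in the first row. It generates phase rotations of that row, so it is self-adjoint, and $K\ge0$.

\smallskip
\textbf{An operator inequality.} Let $t<m$. For $\phi=(\phi_1,\dots,\phi_m)\in\mathcal P_t^m$ and $p\in\mathcal P_{t+1}$, put
\[
\mathcal M\phi=\sum_jW_{1j}\phi_j,\qquad(\nabla p)_j=\partial_{1j}p,\qquad(\Omega\phi)_a=\sum_jR_{ja}\phi_j .
\]
Then $\mathcal M\nabla=K$ on $\mathcal P_{t+1}$, and $\Omega$ is self-adjoint on $\mathcal P_t^m$.

On $W_{k_1l_1}\cdots W_{k_ul_u}\otimes e_j$, the operator $\Omega$ acts as the sum of the $u$ exchanges $l_v\leftrightarrow j$. Its restriction to degree $u$ is therefore a quotient of a sum of $u$ swap operators on the tensor space with basis $(k_1,l_1,\dots,k_u,l_u,j)$. So its eigenvalues lie in $[-u,u]$, and $\Omega\ge-t$.

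Unitarity of $W$ gives $\partial_{1j}p=\sum_a\overline{W_{1a}}\,R_{aj}p$ on $\mathbb U(m)$. Since $R_{ja}W_{1a}=W_{1j}$ for each $a$,
\[
(\nabla p,\phi)=\sum_{a,j}(R_{aj}p,W_{1a}\phi_j)=\sum_{a,j}\big(p,R_{ja}(W_{1a}\phi_j)\big)=\big(p,\mathcal M(m+\Omega)\phi\big).
\]
Thus $\nabla=(m+\Omega)\mathcal M^*$, and
\begin{equation}\label{eq:op}
K=\mathcal M(m+\Omega)\mathcal M^*\ge(m-t)\,\mathcal M\mathcal M^*\quad\text{on }\mathcal P_{t+1}.
\end{equation}

Suppose $K\phi=\kappa\phi$, and let $p=\mathcal M\phi$. Then $Kp=(\kappa+1)p$, so Eqn.~(\ref{eq:op}) gives
\[
\|p\|^2=(\mathcal M^*p,\phi)\le\sqrt{\frac{\kappa+1}{m-t}}\,\|p\|\,\|\phi\|.
\]
Different eigenspaces of $K$ are orthogonal, and so are their images under $\mathcal M$. Hence
\begin{equation}\label{eq:hit}
\|\mathcal M\phi\|^2\le\frac{(\phi,(K+1)\phi)}{m-t}\qquad\text{for all }\phi\in\mathcal P_t^m .
\end{equation}

\textbf{Evolution of the first-row degree.} Let $\Psi_t(W)$ be the state just after query $t$. Its components lie in $\mathcal P_t$. Put $k_t=(\Psi_t,K\Psi_t)$ and $k_0=0$. Fixed unitaries commute with $K$ and do not change this quantity.

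Let $\widehat W$ be a query and let $\Pi$ project onto $g\otimes\mathcal K$. The product rule gives $K\widehat W\Psi=\widehat WK\Psi+\Pi\widehat W\Psi$. Since $\widehat W$ is unitary for each $W$, it follows that $k_t=k_{t-1}+q_t$.

Now apply Eqn.~(\ref{eq:hit}) to the state before query $t$, once for each basis vector of $\mathcal K$, and sum. Since $K\ge0$ on the remaining components, $q_t\le(1+k_{t-1})/(m-t+1)$. Therefore
\[
1+\sum_{t=1}^Nq_t=1+k_N\le\prod_{t=1}^N\frac{m-t+2}{m-t+1}=\frac{m+1}{m-N+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pgm}]
Let $\mathcal N\subset\mathbb U(d)$ be finite, let $\pi$ be a prior on $\mathcal N$, and put $\rho=\sum_U\pi_U\rho_U$. The pretty good measurement has elements $\pi_V\rho^{-1/2}\rho_V\rho^{-1/2}$ on the support of $\rho$, and is completed arbitrarily elsewhere. The joint law of the target $U$ and the outcome $V$ is symmetric, so both marginals equal $\pi$.

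Fix $\psi$, and write $f_U=f_U(\psi)$, $B=B_\psi$ and $F=\sum_U\pi_Uf_U\rho_U$. Then
\[
\E(f_U-f_V)^2=2\E f_U^2-2\|\rho^{-1/4}F\rho^{-1/4}\|_F^2 .
\]
Two applications of the Cauchy--Schwarz inequality give
\[
2\Tr(FB)\le\|\rho^{-1/4}F\rho^{-1/4}\|_F^2+\Tr(\rho^{1/2}B\rho^{1/2}B)\le\|\rho^{-1/4}F\rho^{-1/4}\|_F^2+\Tr(\rho B^2).
\]
Hence $\E(f_U-f_V)^2\le2[\E f_U^2-2\Tr(FB)+\Tr(\rho B^2)]\le2\delta$. The measurement does not depend on $\psi$, so its risk averaged over $\pi$ is at most $2\delta$.

The average risk is bilinear in the prior and in the measurement with outcomes in $\mathcal N$. Both range over compact convex sets. By the minimax theorem, one measurement has expected risk at most $2\delta$ for every $U\in\mathcal N$. The expected risk is uniformly continuous in $U$, with a modulus that depends on neither the measurement nor $\mathcal N$. Taking $\mathcal N$ to be a fine enough net completes the proof.
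\end{proof}

The next lemma lets the lower bounds ignore most of the spectrum. It is where the median convention is used.

\begin{lemma}\label{lem:null}
Let $J\subset[d]$, let $\mathcal E=\operatorname{span}\{\ket i:i\in J\}$, and let $q\le d/2-|J|$. There is a $q$-dimensional subspace $\mathcal Q\perp\mathcal E$ such that $\bra\xi O\ket\xi=\sum_{i\in J}o_i|\braket{i|\xi}|^2$ for all $\xi\in\mathcal E\oplus\mathcal Q$.
\end{lemma}

\begin{proof}
Split the eigenvectors into $d/2$ pairs, each with one nonnegative and one nonpositive eigenvalue. At least $q$ pairs avoid $J$. The span of each such pair is $O$-invariant and contains a unit vector on which $O$ has expectation zero. Let $\mathcal Q$ be spanned by $q$ of these vectors, taken from different pairs.
\end{proof}

\section{Proof of Theorem 1 (NFL theorem for classical learning protocols)}\label{app:C}

The lower bound follows from the lower bound in Theorem~\ref{thm:RQ}, so we prove the upper bound.

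\smallskip
\textbf{The protocol.} Define a positive semidefinite operator on the space of matrices by $\Sigma X=\E_{\psi\sim\mu}[\psi\Tr(\psi X)]$. For Hermitian $X$ we have $\E_\mu\langle\psi,X\rangle^2=\|\Sigma^{1/2}X\|_F^2$. The projectors $P_k=U^\dagger\ket k\!\bra kU$ are orthonormal in the Frobenius inner product. Put
\[
\tau=|o_{N+1}|,\qquad J=\{k:|o_k|>\tau\}\subset[N],\qquad A=\sum_{k\in J}o_kP_k .
\]
Then $|f_U(\psi)-\langle\psi,A\rangle|\le\tau\le M_4$ for all $\psi$.

Draw $\psi_1,\dots,\psi_N$ independently from $\mu$, and let $y_t$ be the eigenvalue observed on $U\ket{\psi_t}$. For a parameter $\lambda>0$, output $h(\psi)=\langle\psi,\hat A\rangle$, where
\begin{equation}\label{eq:ridge}
\hat A=\frac1N\sum_{t:\,|y_t|>\tau}y_t\,(\Sigma+\lambda y_t^2)^{-1}\psi_t .
\end{equation}

\textbf{Variance.} Let $w(x)=\sqrt x/(1+x)$, so that $0\le w\le1/2$. For $y\ne0$ we have $|y|\,\Sigma^{1/2}(\Sigma+\lambda y^2)^{-1}=\lambda^{-1/2}w(\Sigma/(\lambda y^2))$. Since $\|\psi_t\|_F=1$ and the rounds are independent,
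\[
\E\|\Sigma^{1/2}(\hat A-\E\hat A)\|_F^2\le\frac1{4\lambda N}.
\]

\textbf{Bias.} Given $\psi_t$, the index $k$ occurs with probability $\Tr(\psi_tP_k)$. Hence $\E\hat A=\sum_{k\in J}o_k(\Sigma+\lambda o_k^2)^{-1}\Sigma P_k$, and
\begin{equation}\label{eq:bias}
\Sigma^{1/2}(A-\E\hat A)=\sqrt\lambda\sum_{k\in J}o_k|o_k|\;w\big(\Sigma/(\lambda o_k^2)\big)P_k .
\end{equation}
The Fourier transform of the hyperbolic secant gives, for $x>0$,
\[
w(x)=\frac12\int_{\mathbb R}\frac{x^{\mathrm iu}}{\cosh\pi u}\,du,\qquad\text{where}\quad\int_{\mathbb R}\frac{du}{\cosh\pi u}=1 .
\]
Define $\Sigma^{\mathrm iu}$ to be zero on the kernel of $\Sigma$, so that it is a contraction. The right side of Eqn.~(\ref{eq:bias}) equals
\[
\frac{\sqrt\lambda}2\int_{\mathbb R}\Sigma^{\mathrm iu}\Big[\sum_{k\in J}o_k|o_k|(\lambda o_k^2)^{-\mathrm iu}P_k\Big]\frac{du}{\cosh\pi u}.
\]
By orthonormality, the bracket has squared Frobenius norm $\sum_{k\in J}o_k^4\le NM_4^4$. The squared bias is therefore at most $\lambda NM_4^4/4$.

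\smallskip
\textbf{The risk.} With $\lambda=1/(NM_4^2)$, the variance and the squared bias sum to at most $M_4^2/2$. The triangle inequality in $L^2$ gives $\E R_{U,\mu}(h)\le(1+2^{-1/2})^2M_4^2\le3M_4^2$. \qed

\section{Proof of Theorem 2 (NFL theorem for restricted quantum learning protocols)}\label{app:RQ}

The upper bound was proved in Appendix~\ref{app:C}. For the lower bound, set
\[
\varepsilon=\frac{M_4}{257^{1/4}},\quad J=\{i\in[N]:|o_i|\ge\varepsilon\},\quad L_i=\Big\lfloor\frac{o_i^2}{\varepsilon^2}\Big\rfloor,\quad L=\sum_{i\in J}L_i,\quad\Lambda=\sum_{i\in J}L_i^2 .
\]
The sum $\sum_{i\in J}(o_i/\varepsilon)^4$ lies between $256N$ and $257N$, and $L_i\ge o_i^2/(2\varepsilon^2)$ for $i\in J$. Hence
\begin{equation}\label{eq:sizes}
\Lambda\ge64N,\qquad|J|\le L\le\Lambda\le257N\le d/6 .
\end{equation}

\textbf{The hard ensemble.} Choose orthonormal vectors $a_i$, $g_i$ and $b_{ij}$, for $i\in J$ and $j\in[L_i]$. Let $\mathcal S$ be the span of all $a_i$ and $b_{ij}$, and let $\mathcal G$ be the span of the $g_i$. By Eqn.~(\ref{eq:sizes}), Lemma~\ref{lem:null} provides $\mathcal E$ and $\mathcal Q$ with $\dim\mathcal Q=L+|J|$. Then $\mathcal S\oplus\mathcal G$ and $\mathcal E\oplus\mathcal Q$ have the same dimension.

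For $s\in\{\pm1\}^L$, define the orthonormal vectors
\[
v_i(s)=\frac1{\sqrt3}\Big(a_i+g_i+L_i^{-1/2}\sum_js_{ij}b_{ij}\Big),\qquad i\in J.
\]
Let $\mathcal V_s$ be the set of unitaries that map $\mathcal S\oplus\mathcal G$ onto $\mathcal E\oplus\mathcal Q$ and send each $v_i(s)$ to $\ket i$. It is a single orbit under left multiplication by the compact group that fixes $\mathcal E$ pointwise and preserves $\mathcal Q$. It therefore has a unique invariant distribution.

Draw $s$ uniformly, draw $V$ from this distribution on $\mathcal V_s$, and draw an independent Haar unitary $W$ on $\mathcal S^\perp$. The target is
\[
U=V(\mathbb I_{\mathcal S}\oplus W).
\]
Note that $m=\dim\mathcal S^\perp\ge2d/3$ and that $g_i\in\mathcal S^\perp$.

Let $\mu$ give weight $\mu_{ij}=L_i/\Lambda$ to $\psi_{ij}=(a_i+b_{ij})/\sqrt2$. These weights sum to one. Since $U\psi_{ij}=V\psi_{ij}\in\mathcal E\oplus\mathcal Q$, Lemma~\ref{lem:null} gives
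\begin{equation}\label{eq:signal}
f_U(\psi_{ij})=o_i|\braket{v_i(s)|\psi_{ij}}|^2=\frac{o_i}6\Big(1+\frac1{L_i}\Big)+\frac{o_i}{3\sqrt{L_i}}\,s_{ij}.
\end{equation}
The coefficient of $s_{ij}$ has magnitude at least $\varepsilon/3$.

\smallskip
\textbf{Flipping one sign.} Fix $(i,j)$, and let $s'$ be $s$ with $s_{ij}$ flipped. Let $Y$ be the rotation of the plane spanned by $g_i$ and $b_{ij}$ that sends $g_i+s_{ij}L_i^{-1/2}b_{ij}$ to $g_i-s_{ij}L_i^{-1/2}b_{ij}$, extended by the identity. Its angle $\varphi$ satisfies $|\tan(\varphi/2)|=L_i^{-1/2}$, so
\[
1-\cos\varphi\le2/L_i,\qquad|\sin\varphi|\le2/\sqrt{L_i}.
\]
We have $Yv_k(s)=v_k(s')$ for all $k\in J$, and $Y$ preserves $\mathcal S\oplus\mathcal G$. Therefore $V'=VY^{-1}$ has the invariant distribution on $\mathcal V_{s'}$, and $(s',V',W)$ has the same law as $(s,V,W)$.

Run the protocol on $U$ and on $U'=V'(\mathbb I_{\mathcal S}\oplus W)$. Split each query into controlled-$(\mathbb I_{\mathcal S}\oplus W)$ followed by controlled-$V$ or controlled-$V'$. Let $\Phi_t$ and $\Phi_t'$ be the states between the two halves of query $t$. Let $\beta_{t,ij}$ and $\gamma_{t,i}$ be the norms of the components of $\Phi_t$ in which the control is on and the query register is in $b_{ij}$ and $g_i$, respectively. Primes denote the same quantities for $\Phi'_t$.

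The inner product of the two runs changes only in the second half of a query. The change is the matrix element of $Y^{-1}-\mathbb I$ between the control-on parts of $\Phi_t$ and $\Phi'_t$. Dropping indices, its magnitude is at most
\[
\frac2{L_i}(\beta\beta'+\gamma\gamma')+\frac2{\sqrt{L_i}}(\beta\gamma'+\gamma\beta')\le\frac2{L_i}(\beta^2+\beta'^2)+2(\gamma^2+\gamma'^2).
\]
Let $\Psi$ and $\Psi'$ be the final states, and put $\delta_{ij}=\E[1-\re\braket{\Psi|\Psi'}]$. The two runs have the same law, so
\[
\delta_{ij}\le4\sum_{t=1}^N\E\Big[\frac{\beta_{t,ij}^2}{L_i}+\gamma_{t,i}^2\Big].
\]

The unprimed run does not depend on $(i,j)$, and $\sum_{i,j}\beta_{t,ij}^2\le1$. For fixed $V$, that run is a circuit with $N$ forward queries to $W$. Lemma~\ref{lem:hit} thus gives $\sum_t\E\gamma_{t,i}^2\le N/(m-N+1)$ for each $i$. Consequently,
\begin{equation}\label{eq:delta}
\sum_{i,j}\mu_{ij}\delta_{ij}\le\frac{4N}\Lambda+\frac{4N}{m-N+1}\le\frac18 .
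\end{equation}

\textbf{The lower bound on the risk.} Let $\mathbb P_s$ be the law of the output $h$ given $s$. The trace distance between $\Psi$ and $\Psi'$ is at most $\sqrt{2(1-\re\braket{\Psi|\Psi'})}$. By convexity and Jensen's inequality, the total variation distance obeys $\E_s\mathrm{TV}(\mathbb P_s,\mathbb P_{s'})\le\sqrt{2\delta_{ij}}$.

By Eqn.~(\ref{eq:signal}), the values $x$ and $x'$ of the target at $\psi_{ij}$ under $s$ and $s'$ differ by at least $2\varepsilon/3$. Every prediction $z$ therefore has $(z-x)^2+(z-x')^2\ge2\varepsilon^2/9$. Integrating this against $\min(\mathbb P_s,\mathbb P_{s'})$ and averaging over $s$ gives
\[
\E\big(h(\psi_{ij})-f_U(\psi_{ij})\big)^2\ge\frac{\varepsilon^2}9\Big(1-\sqrt{2\delta_{ij}}\Big).
\]
Finally, average over $\mu$ and use Eqn.~(\ref{eq:delta}) with Jensen's inequality. The expected risk is at least $\varepsilon^2/18\ge M_4^2/300$. \qed

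\section{Proof of Theorem 3 (NFL theorem for quantum learning protocols)}\label{app:Q}

We prove a version that includes the data dimension.

\begin{theorem-non}[Formal statement of Theorem~\ref{thm:Q}]
For all $O$ and $N$, we have $\RQ(N)\le2M_2^2$. Let $\bar M^2=N^{-1}\sum_{k\le\min(N,D)}o_k^2$. If $\|O\|^2\le cD\bar M^2$, then $\RQ(N,D)\ge c\bar M^2$.
\end{theorem-non}

For $D=d$ we have $\bar M=M_2$. Since $\|O\|^2\le NM_2^2$, the hypothesis then holds for all $N\le cd$.

\smallskip
\textbf{The upper bound.} Let $k$ range over the indices $k\le N$ with $o_k\ne0$, and put $p_k=o_k^2/(NM_2^2)$. One inverse query prepares
\[
\sigma_U=\sum_kp_k\ket k\!\bra k\otimes U^\dagger\ket k\!\bra kU .
\]
For a test state $\psi$, let $X_\psi=\sum_k(o_k/p_k)\ket k\!\bra k\otimes\psi$ and $x=\sum_k|\bra kU\ket\psi|^2\in[0,1]$. Then
\[
|\Tr(\sigma_UX_\psi)-f_U(\psi)|\le(1-x)|o_{N+1}|\le(1-x)M_2,\qquad\Tr(\sigma_UX_\psi^2)=xNM_2^2 .
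\]
Let $B_\psi$ be the average of $X_\psi$ over the $N$ factors of $\rho_U=\sigma_U^{\otimes N}$. Its mean squared error is at most $xM_2^2+(1-x)^2M_2^2\le M_2^2$. Lemma~\ref{lem:pgm} gives $\RQ(N)\le2M_2^2$.

\smallskip
\textbf{The hard ensemble.} Since $\bar M\le\|O\|$, the hypothesis forces $D\ge1/c$. Put
\[
\varepsilon^2=\bar M^2/2600,\qquad N_0=\min(N,\lfloor D/16\rfloor),\qquad J=\{i\le N_0:|o_i|\ge\varepsilon\}.
\]
For $i\in J$, let $L_i$ be the largest power of two not exceeding $o_i^2/\varepsilon^2$, and let $L=\sum_{i\in J}L_i$. The hypothesis gives $L_i\le D/16$.

The eigenvalue magnitudes decrease and $N_0\ge\min(N,D)/32$, so $\sum_{i\le N_0}o_i^2/\varepsilon^2\ge81N$. The indices outside $J$ contribute at most $N$ to this sum. Hence $L\ge40N$.

For each power of two $\ell$, split the indices with $L_i=\ell$ into groups of size $\ell$, leaving at most one smaller group. Give each such group its own $\ell$ vectors $b_j$, and give each index $i$ a vector $a_i$, all orthonormal. There are at most $|J|+2\max_iL_i\le3D/16$ vectors $b_j$. The span $\mathcal S$ of all these vectors thus has dimension at most $D/4$.

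For each group, independently draw a Haar unitary in $\mathbb U(\ell)$, and assign a different row $(\Theta_{ij})_j$ of it to each member $i$. The vectors
\[
v_i=\frac1{\sqrt2}\Big(a_i+\sum_j\Theta_{ij}b_j\Big)
\]
are orthonormal, where $j$ runs over the vectors of the group of $i$.

Take $\mathcal E$ and $\mathcal Q$ from Lemma~\ref{lem:null}, with $\dim\mathcal Q$ equal to the number of vectors $b_j$. Fix a unitary $V_0$ that sends each $a_i$ to $\ket i$ and sends the $b_j$ into $\mathcal Q$. Put
\[
U=V_0\Big(\mathbb I-\frac2{2-\sqrt2}\sum_{i\in J}\ket{v_i-a_i}\!\bra{v_i-a_i}\Big).
\]
The bracket is a reflection that preserves $\mathcal S$ and exchanges each $v_i$ with $a_i$. So $f_U(\psi)=\sum_{i\in J}o_i|\braket{v_i|\psi}|^2$ for $\psi\in\mathcal S$.

Let $\theta\in\mathbb R^{2L}$ list the real and imaginary parts of the numbers $\sqrt{L_i}\,\Theta_{ij}$. Then $\|\theta\|^2=L$, and Proposition~\ref{prop:subg} gives
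\begin{equation}\label{eq:subg}
\E e^{z\cdot\theta}\le e^{\|z\|^2/2}\qquad\text{for all }z\in\mathbb R^{2L}.
\end{equation}

Let $\mu$ be uniform on the $4L$ states $\psi_{ij}^\omega=(a_i+\omega b_j)/\sqrt2$, with $\omega\in\{\pm1,\pm\mathrm i\}$ and $b_j$ in the group of $i$. Direct calculation gives
\[
f_U(\psi_{ij}^\omega)-f_U(\psi_{ij}^{-\omega})=o_i\re(\bar\omega\,\Theta_{ij}).
\]
The same differences of $h$, multiplied by $\sqrt{L_i}/o_i$, define an estimate $\hat\theta$ of $\theta$. Using $x^2+y^2\ge(x-y)^2/2$ and $o_i^2/L_i\ge\varepsilon^2$, we obtain
\begin{equation}\label{eq:red}
R_{U,\mu}(h)\ge\frac{\varepsilon^2}{8L}\|\theta-\hat\theta\|^2 .
\end{equation}

\textbf{The lower bound on the risk.} The entries of $U$ and their conjugates are polynomials of degree at most two in $\theta$. The final state of the protocol is therefore a vector-valued polynomial of degree at most $2N$ in $2L$ variables. It lies in a fixed subspace of dimension at most $\kappa=\binom{2L+2N}{2N}$. Since $L\ge40N$,
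\[
\ln\kappa\le2N\big(1+\ln(1+L/N)\big)\le L/4 .
\]

Let $\Pi$ project onto that subspace, and let $\{E_y\}$ be the final measurement. For every $\theta$, the outcome $y$ has probability at most $\Tr(\Pi E_y)$. By Eqn.~(\ref{eq:subg}),
\[
\E\,e^{\hat\theta\cdot\theta-\|\hat\theta\|^2/2}\le\sum_y\Tr(\Pi E_y)\,\E_\theta\, e^{\hat\theta_y\cdot\theta-\|\hat\theta_y\|^2/2}\le\kappa .
\]
Jensen's inequality now gives $\E\|\theta-\hat\theta\|^2\ge L-2\ln\kappa\ge L/2$. By Eqn.~(\ref{eq:red}), the expected risk is at least $\varepsilon^2/16=c\bar M^2$. \qed

\section{Proof of Theorem 4 (beyond the data dimension)}\label{app:P}

\textbf{The quantum bounds.} Let $\mu$ be supported in a subspace $\mathcal S$ of dimension $D$. Apply $U$ to the first half of a maximally entangled state on $\mathcal S\otimes\mathbb C^D$. For $\psi\in\mathcal S$, let $\bar\psi$ be its complex conjugate in the Schmidt basis. The observable $D\,O\otimes\bar\psi$ has mean $f_U(\psi)$ and second moment $D\bra\psi U^\dagger O^2U\ket\psi\le D\|O\|^2$. Averaging it over $N$ copies and applying Lemma~\ref{lem:pgm} proves (a).

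Under the assumptions of (b), we have $\bar M^2=D/N$ and $\|O\|^2=1\le cD\bar M^2$. Appendix~\ref{app:Q} therefore gives $\RQ(N,D)\ge cD/N$.

\smallskip
\textbf{The classical upper bound.} Use Eqn.~(\ref{eq:ridge}) with $\tau=0$, so that $A=U^\dagger OU$. All labels are $\pm1$, so the bias in Eqn.~(\ref{eq:bias}) equals $\sqrt\lambda\,w(\Sigma)A$. Let $\Pi$ project onto $\mathcal S$. Then $A-\Pi A\Pi$ lies in the kernel of $\Sigma$, and $\|\Pi A\Pi\|_F^2\le D$. The expected risk is thus at most $\lambda D/4+1/(4\lambda N)$. For $\lambda=(DN)^{-1/2}$ this equals $\frac12\sqrt{D/N}$.

\smallskip
\textbf{The classical lower bound.} Let $\ell=\lceil6\sqrt{N/D}\,\rceil$, so that $\ell\le7\sqrt{N/D}\le D/2$. Let $T=\lfloor D/(2\ell)\rfloor$, so that $D/4\le T\ell\le D/2$.

Choose a basis in which $O=\mathbb I_{d/2}\otimes(\ket0\!\bra1+\ket1\!\bra0)$. Let $Z$ be block diagonal, with $T$ independent Haar blocks in $\mathbb U(\ell)$, and put
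\[
U_Z=(Z\oplus\mathbb I)\otimes\ket0\!\bra0+\mathbb I\otimes\ket1\!\bra1 .
\]
Let $\mu$ be uniform on the $2T\ell^2$ states $(\ket{j,0}+\omega\ket{k,1})/\sqrt2$, with $j$ and $k$ in the same block and $\omega\in\{1,\mathrm i\}$. These states span at most $D$ dimensions, and the target takes the values $\re(\bar\omega Z_{kj})$ on them. A hypothesis thus defines a block-diagonal matrix $\hat Z$, and its risk is $\|Z-\hat Z\|_F^2/(2T\ell^2)$.

Let $\{X_a\}$ be an orthonormal basis of the block-diagonal anti-Hermitian matrices, and let $\partial_a$ be the derivative at $u=0$ along $Z\mapsto Ze^{uX_a}$. Since $\sum_aX_a^2=-\ell\,\mathbb I$, we have $\sum_a\partial_a^2Z=-\ell Z$.

Consider one round with an arbitrary input $\psi$. Write $A=U_Z^\dagger OU_Z$, $f=\bra\psi A\ket\psi$ and $\tilde X_a=(X_a\oplus0)\otimes\ket0\!\bra0$. Then $\partial_af=2\re\bra\psi(A-f)\tilde X_a\ket\psi$. Bessel's inequality and $A^2=\mathbb I$ give
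\[
\sum_a(\partial_af)^2\le4\big\|(A-f)\ket\psi\big\|^2=4(1-f^2).
\]
The two labels have probabilities $(1\pm f)/2$, so the Fisher information of the round, summed over $a$, is at most $4$.

Let $p(y|Z)$ be the law of the whole transcript. Wherever a probability vanishes, so do its first derivatives. The scores of successive rounds are therefore martingale differences, and $\sum_{a,y}(\partial_ap)^2/p\le4N$, where the sum is over $p>0$. Integration by parts, followed by the Cauchy--Schwarz and Bessel inequalities, yields
\[
\E\langle\hat Z,Z\rangle=\frac1\ell\,\E_Z\sum_{a,y}\partial_ap(y|Z)\,\langle\hat Z_y,ZX_a\rangle\le\frac{2\sqrt N}\ell\sqrt{\E\|\hat Z\|_F^2}.
\]
Minimizing over the value of $\E\|\hat Z\|_F^2$ gives
\[
\E\|Z-\hat Z\|_F^2\ge T\ell-\frac{4N}{\ell^2}\ge T\ell-\frac D9\ge\frac{T\ell}2 .
\]
The expected risk is at least $1/(4\ell)\ge\frac1{28}\sqrt{D/N}$. This completes (b).

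\smallskip
\textbf{Arbitrary measurements of single outputs.} Let $\Pi_\pm$ be the eigenprojectors of $O$, each of rank $m=d/2$. Replace $U_Z$ by $WU_Z$, where $W=W_+\oplus W_-$ consists of independent Haar unitaries on the two eigenspaces. The target function does not change.

Refining a measurement can only help the learner, so assume that its elements are $\ket y\!\bra y$ for unnormalized vectors $y$. A transcript fixes all inputs $\psi_t$ and outcomes $y_t$. Its probability is $|u_1\cdots u_N|^2$, where $u_t=\bra{y_t}WU_Z\ket{\psi_t}$ is a linear form in the entries of $W_+$ and $W_-$.

In the Gaussian norm, multiplication by a variable is adjoint to differentiation in that variable. Their commutation relation gives $\|up\|_G\ge\|u\|_G\|p\|_G$ for every linear form $u$ and every polynomial $p$. Polynomials of different bidegree in $(W_+,W_-)$ are orthogonal in both norms. Applying Proposition~\ref{prop:FK} to each of the two unitaries therefore gives
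\[
\E_W|u_1\cdots u_N|^2\ge(m+N)^{-N}\prod_t\|u_t\|_G^2=\Big(1+\frac Nm\Big)^{-N}\prod_t\bra{y_t}\sigma_t\ket{y_t},
\]
where $\sigma_t=\sum_\pm\|\Pi_\pm U_Z\ket{\psi_t}\|^2\,\Pi_\pm/m$.

The last product is the transcript law of a CLC-LP for $U_Z$. That protocol observes the label $\pm1$ and then samples $y$ itself, with probability $\bra y\Pi_\pm\ket y/m$. For $N\le\sqrt d$ the prefactor is at least $e^{-2}$. Since the risk is nonnegative, (c) follows from the bound just proved for this ensemble. \qed

\begin{thebibliography}{99}
\bibitem{SSBD} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning} (Cambridge University Press, 2014).
\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation} (Springer, 2009).
\bibitem{HKP21} H.-Y. Huang, R. Kueng, and J. Preskill, Information-theoretic bounds on quantum advantage in machine learning, Phys. Rev. Lett. \textbf{126}, 190505 (2021).
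\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory, FOCS (2021).
\bibitem{FK18} B. Fefferman and S. Kimmel, Quantum vs.\ classical proofs and subset verification, MFCS (2018).
\bibitem{CSM} J. Cotler, T. Schuster, and M. Mohseni, Information-theoretic hardness of out-of-time-order correlators, Phys. Rev. A \textbf{108}, 062608 (2023).
\bibitem{Wolpert} D. H. Wolpert, The lack of a priori distinctions between learning algorithms, Neural Comput. \textbf{8}, 1341 (1996).
\bibitem{Poland} K. Poland, K. Beer, and T. J. Osborne, No free lunch for quantum machine learning, arXiv:2003.14103.
\bibitem{Sharma} K. Sharma \emph{et al.}, Reformulation of the no-free-lunch theorem for entangled datasets, Phys. Rev. Lett. \textbf{128}, 070501 (2022).
\bibitem{Wang24} X. Wang, Y. Du, K. Liu, Y. Luo, B. Du, and D. Tao, Separable power of classical and quantum learning protocols through the lens of no-free-lunch theorem, arXiv:2405.07226.
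\bibitem{CEHV} A. Conca, D. Edidin, M. Hering, and C. Vinzant, An algebraic characterization of injectivity in phase retrieval, Appl. Comput. Harmon. Anal. \textbf{38}, 346 (2015).
\bibitem{Transition} X. Wang \emph{et al.}, Transition role of entangled data in quantum machine learning, Nat. Commun. \textbf{15}, 3716 (2024).
\bibitem{HCP} H.-Y. Huang, S. Chen, and J. Preskill, Learning to predict arbitrary quantum processes, PRX Quantum \textbf{4}, 040337 (2023).
\bibitem{CHY} H.-C. Cheng, M.-H. Hsieh, and P.-C. Yeh, The learnability of unknown quantum measurements, arXiv:1501.00559.
\bibitem{LYZZ} Z. Li, C. Yi, Y. Zhou, and H. Zhu, Nearly query-optimal classical shadow estimation of unitary channels, PRX Quantum (2025).
\bibitem{He} E. He, Z. Li, N. Scully, S. Zhou, and Y. Yang, Optimal classical shadow estimation of unitary channels at Heisenberg limit, arXiv:2606.13638.
\bibitem{TW} E. Tang and J. Wright, Amplitude amplification and estimation require inverses, arXiv:2507.23787.
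\bibitem{IYM} N. Isogai, S. Yoshida, and M. Murao, Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries, arXiv:2609.38403.
\bibitem{CYZ} K. Chen, N. Yu, and Z. Zhang, Approximation does not help in quantum unitary time-reversal, arXiv:2507.05736.
\bibitem{HKP20} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{MLMW} H. K. Mishra, L. Lami, P. Mandayam, and M. M. Wilde, Pretty good measurement for bosonic Gaussian ensembles, arXiv:2303.04949.
\bibitem{BK} H. Barnum and E. Knill, Reversing quantum dynamics with near-optimal quantum and classical fidelity, J. Math. Phys. \textbf{43}, 2097 (2002).
\bibitem{JHL} F. G. Jeronimo, Q. Huang, and L. Liu, Dimension-free polylogarithmic quantum shadow tomography, arXiv:2608.06345.
\bibitem{GPSTW} S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, Pretty good shadow tomography, arXiv:2610.06781.
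\bibitem{CDV} A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. \textbf{7}, 331 (2007).
\bibitem{Ambainis} A. Ambainis, Quantum lower bounds by quantum arguments, J. Comput. Syst. Sci. \textbf{64}, 750 (2002).
\bibitem{FGGS} E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser, Bound on the number of functions that can be distinguished with $k$ quantum queries, Phys. Rev. A \textbf{60}, 4331 (1999).
\bibitem{MH} F. Ma and H.-Y. Huang, How to construct random unitaries, STOC (2025).
\bibitem{FK90} J. Faraut and A. Kor\'anyi, Function spaces and reproducing kernels on bounded symmetric domains, J. Funct. Anal. \textbf{88}, 64 (1990).
\end{thebibliography}

\end{document}
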